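\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{Recovering ParFam Formulas -- Exact Symbolic Regression\\ in Polynomial Time via Differential Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Symbolic regression (SR) asks for the formula behind a data set. The ParFam method searches heuristically among formulas with one hidden layer of $\exp$, $\sin$, $\cos$ and $\sqrt{\cdot}$ between two layers of rational functions. We prove that, from accurate samples at chosen points, non-redundant formulas of this kind can be recovered in polynomial time. The degrees and the number of hidden units in the output denominator are fixed. The number of variables, the width and the bit length of the coefficients are arbitrary. The structure and all nonlinear parameters are returned exactly, and the remaining linear amplitudes to any accuracy. The guarantee holds in the worst case, with no separation condition. If no hidden unit occurs in the denominator, the time is polynomial in the size and the degrees of the expanded formula. In fixed dimension, uniformly random samples suffice. The samples need polynomially many correct digits. We show that this is unavoidable, and that with unrestricted nesting it is no longer enough.
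\end{abstract}

\section{Introduction}

Symbolic regression (SR) is the task of turning samples of an unknown function $f:\R^n\to\R$ into a closed formula for it. When the data come from a physical law, success means finding that law, and the standard benchmarks therefore count exact recoveries \cite{lacava}. The number of candidate formulas is exponential in their length, and finding the best formula for arbitrary data is NP-hard \cite{virgolin}.

Scholl, Bieker, Hauger and Kutyniok \cite{parfam} observed that physical laws rarely nest their non-rational functions. Their method ParFam fits the family
\begin{equation}\label{eq:parfam}
f_\theta(x)=Q_{k+1}\big(x,\,g_1(Q_1(x)),\dots,g_k(Q_k(x))\big),\qquad g_l\in\{\exp,\sin,\cos,\sqrt{\cdot}\},
\end{equation}
where $Q_1,\dots,Q_{k+1}$ are rational functions with coefficient vector $\theta$. The fit is computed by basin-hopping, inside a loop over degrees and base functions. Their theory counts the expression trees that \eqref{eq:parfam} can represent. It leaves open whether a representable formula can also be \emph{found} efficiently, and they name the cost of global optimization beyond ten variables as a limitation.

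In this paper, we show that the one-layer structure makes exact recovery tractable, provided that the data are accurate and few hidden units occur in the output denominator. Section~\ref{sec:problem} states the problem, and Sections~\ref{sec:sums} and~\ref{sec:quotients} present the two recovery algorithms. Section~\ref{sec:consequences} draws the consequences for ParFam, and Section~\ref{sec:benchmark} compares our hypotheses with benchmark formulas. All proofs are in the appendix.

\paragraph{Our Contributions}
\begin{enumerate}
\item A polynomial-time algorithm that recovers sums of terms $p\sqrt{u}\,e^{r}$, where $p,u,r$ are unknown sparse rational functions of many variables. No size parameter is held fixed (Theorem~\ref{thm:sum}).
\item A polynomial-time algorithm for such a sum divided by an unknown denominator with a fixed number of exponential terms of fixed degree, as in Planck's law (Theorem~\ref{thm:quotient}). Its main ingredient is a quantitative rigidity theorem for denominators.
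\item Polynomial-time recovery of ParFam formulas of arbitrary width and dimension (Corollary~\ref{cor:parfam}), and recovery from random samples in fixed dimension (Corollary~\ref{cor:random}).
\item Two elementary lower bounds, which show that high accuracy and some restriction on nesting are both necessary (Proposition~\ref{prop:lower}).
\end{enumerate}

\paragraph{Related work}
Most SR methods rely on \textbf{search}, by genetic programming \cite{pysr}, continuous optimization \cite{eql,parfam} or enumeration \cite{esr}, and come with no polynomial bound on the time to recovery. Sparse linear regression \cite{sindy} is efficient, but the arguments of the base functions must be supplied in a library. Recent theory concerns approximation \cite{morina} and generalization \cite{kocabay,nomura} rather than the cost of finding a formula.

Guarantees are known in \textbf{sparse interpolation}. Prony's method and its generalizations recover sums of eigenfunctions of a known operator \cite{peter}. Sparse polynomials and rational functions can be interpolated from exact values \cite{bt,kt}. We use the algorithm of Ben-Or and Tiwari \cite{bt}, and the idea of Kaltofen and Trager \cite{kt} to work on lines through a common point. The list recovery in Appendix~\ref{app:glue} is the method of \cite{alrs,sudan}.

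Guessing a linear \textbf{differential equation} from Taylor coefficients is standard in computer algebra \cite{gfun}. Garc\'ia-Marco, Koiran and Pecatte \cite{gkp} use differential equations and Wronskians to reconstruct sums of powers of affine forms in polynomial time, under conditions on the exponents. This is the closest earlier theorem. Johansson, Kauers and Mezzarobba \cite{jkm} compute hyperexponential solutions of a given equation, without claiming polynomial time. We split our equations with Singer's eigenring \cite{singer}.

The closest SR method is that of Irwin, Mathiasen and Etminan \cite{vitrify}. They fit a linear differential equation to numerical values, round it to an exact one, and solve it symbolically. Their results on noise-free benchmarks are strong, but the search is limited to low order and the solver is an incomplete set of rules. On a single line, Theorem~\ref{thm:sum} follows the same outline. What it adds is a worst-case bound on accuracy and time, for any number of terms and variables. Quotients in general satisfy no linear differential equation with polynomial coefficients (see \cite{hs}), so Theorem~\ref{thm:quotient} needs a further idea. We know of no earlier polynomial-time guarantee for either class.

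\section{Methods}

\subsection{The Recovery Problem}\label{sec:problem}

\subsubsection{The Structure of the Formulas}

We write sines and cosines as complex exponentials and work over $\K=\Q(\ii)$. A polynomial in $x=(x_1,\dots,x_n)$ has \emph{size} $S$ if its total degree, its number of monomials and the bit lengths of its coefficients are at most $S$. A rational function has size $S$ if it is a quotient of two coprime polynomials of size $S$. The domain $\Omega\subset\R^n$ is a closed box with nonempty interior whose corners have rational coordinates of at most $S$ bits. Inequalities on $\Omega$ are required only where the functions involved are defined.

A \emph{sum formula of size $S$} is an expression
\begin{equation}\label{eq:sum}
A(x)=\sum_{i=1}^{s}c_i\,p_i(x)\sqrt{u_i(x)}\;e^{r_i(x)},\qquad 1\le n,s\le S,
\end{equation}
with the following properties.
\begin{itemize}
\item The functions $p_i\in\K(x)\setminus\{0\}$, $r_i\in\K(x)$ and $u_i\in\Q[x]$ have size $S$. Each $u_i$ is squarefree and positive on $\Omega$.
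\item The $c_i$ are arbitrary complex numbers with $2^{-S}\le|c_i|\le2^S$, and $|\operatorname{Re}r_i|\le S$ on $\Omega$.
\item No two terms are alike: for $i\ne j$, the functions $u_i/u_j$ and $r_i-r_j$ are not both constant.
\end{itemize}
Frequencies may thus be exponentially large, and different exponents may be exponentially close.

A \emph{quotient formula of size $S$ with parameters $(m,d)$} is an expression
\begin{equation}\label{eq:quotient}
f=\frac AB,\qquad B(x)=1+\sum_{j=1}^m b_j(x)\,e^{\rho_j(x)}.
\end{equation}
Here $A$ is a sum formula of size $S$. The functions $b_j\ne0$ and $\rho_j$ lie in $\K(x)$, have size $S$, and have numerators and denominators of degree at most $d$. The exponents $0,\rho_1,\dots,\rho_m$ are distinct, and $|\operatorname{Re}\rho_j|\le S$ and $|B|\ge2^{-S}$ on $\Omega$.

Let $\Lambda$ be the additive group generated by all $r_i$ and $\rho_j$. It is free of finite rank, so the group ring $\K(x)[\Lambda]$, with monomials $e^\lambda$, is a ring of Laurent polynomials. We call \eqref{eq:quotient} \emph{reduced} if the following hold.
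\begin{itemize}
\item[(R1)] \emph{There are no hidden constants.} The group $\Lambda$ contains no nonzero constant. If $u_i/u_j$ is constant, then $u_i=u_j$ and $c_i=c_j$.
\item[(R2)] \emph{The fraction is in lowest terms.} Write $A=\sum_u c_uA_u\sqrt u$, with $A_u=\sum_{i:u_i=u}p_ie^{r_i}$. Then $B$ and the $A_u$ have no common non-unit factor in $\K(x)[\Lambda]$.
\end{itemize}

\subsubsection{Data and Output}

An algorithm is given $S$, $\Omega$ and an accuracy $\eps\in(0,\frac12]$. It chooses rational points of $\Omega$, all at once, and receives the values of the unknown function with errors of at most $\delta$. The errors may be adversarial. Time is measured in bit operations.

Constants can be moved between $c_i$ and $p_i,u_i,r_i$, so a normalization is needed. For a point $a\in\Omega$ at which $h_i=p_i\sqrt{u_i}e^{r_i}$ is defined and nonzero, put
\[
\bar p_i=p_i/p_i(a),\qquad \bar u_i=u_i/u_i(a),\qquad \bar r_i=r_i-r_i(a),\qquad \bar c_i=c_ih_i(a).
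\]
Then $c_ih_i=\bar c_i\bar h_i$ with $\bar h_i=\bar p_i\sqrt{\bar u_i}e^{\bar r_i}$. We call $\bar c_i$ the \emph{amplitude} and $(\bar u_i,\bar r_i)$ the \emph{type} of the term. The terms of $B$ are normalized in the same way. To \emph{output a formula to accuracy $\eps$} means to output a rational point $a$, all normalized rational functions \emph{exactly}, and all amplitudes up to $\eps$.

\subsection{Recovery of Sums}\label{sec:sums}

\begin{theorem}\label{thm:sum}
There is a randomized algorithm that, for every sum formula $A$ of size $S$, outputs $A$ to accuracy $\eps$ with probability at least $0.9$. It uses $\poly(S)$ samples with error $\delta=2^{-\poly(S,\log(1/\eps))}$ and runs in time $\poly(S,\log(1/\eps))$.
\end{theorem}

The proof is given in Appendix~\ref{app:sum}. On a line, $A$ satisfies a linear differential equation of polynomial size. Its coefficients lie in $\K[t]$, although the values of $A$ are transcendental in general. A zero estimate shows that every other equation of that size is violated by an amount visible at polynomial precision. The equation can therefore be found exactly and split into its first-order parts. Sparse interpolation then assembles the results from different lines.

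\subsection{Recovery of Quotients}\label{sec:quotients}

\begin{theorem}\label{thm:quotient}
Fix $m$ and $d$. There is a randomized algorithm with the following property. Let $f$ be a reduced quotient formula of size $S$ with parameters $(m',d)$, where $m'\le m$. With probability at least $0.9$, the algorithm outputs to accuracy $\eps$ a formula $A^*/B^*$ that is identically equal to $f$, with at most $S$ terms in $A^*$ and at most $m+1$ terms in $B^*$. The number of samples, their error and the running time are bounded as in Theorem~\ref{thm:sum}, with polynomials depending on $m$ and $d$.
\end{theorem}

No size parameter of the numerator is fixed here. The proof, in Appendix~\ref{app:quotient}, has three steps.

First, on a line the denominator depends on a bounded number of parameters $\zeta$. We measure how far $B_\zeta f$ is from satisfying \emph{any} linear differential equation of a given size. This gives a loss $\sigma(\zeta)$, a smallest singular value, from which all parameters of the numerator have been eliminated. We prove that
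\[
\sigma(\zeta^*)=0,\qquad \sigma(\zeta)\ge2^{-\poly(S)}\,|\zeta-\zeta^*|\quad\text{near the true parameter }\zeta^*.
\]
Real algebraic geometry in fixed dimension then gives a short list that contains the true denominator.

Second, the lists from many lines are merged into polynomially many multivariate candidates. This works even though the lists may contain spurious entries.

Third, Theorem~\ref{thm:sum} supplies a numerator for each candidate. We show that a candidate that passes a numerical test becomes an exact identity after a tiny change of its amplitudes.

\subsection{Consequences for ParFam}\label{sec:consequences}

Consider a nonzero formula \eqref{eq:parfam} with degrees at most $d$. We say that it has \emph{scale} $S_0$ on $\Omega$ if the following hold. Its coefficients and the corners of $\Omega$ are rational with at most $S_0$ bits. On $\Omega$, the denominators of $Q_1,\dots,Q_k$ do not vanish, the radicands are positive, the arguments of $\exp$ lie in $[-S_0,S_0]$, and the output denominator has absolute value at least $2^{-S_0}$.

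The \emph{exponent} of a hidden unit is $Q_l$ for $\exp$, and $\ii Q_l$ for $\sin$ and $\cos$. We call the formula \emph{non-redundant} if the following hold.
\begin{itemize}
\item[(N1)] Each root occurs only in the output numerator, and at most to the first power. No nonempty product of radicands of distinct units is a constant times a square.
\item[(N2)] No integer combination of the exponents is a nonzero constant.
\item[(N3)] After expansion into exponentials, the output fraction is in lowest terms in the sense of (R2).
\end{itemize}
The experiments in \cite{parfam} also limit roots to the first power. A factor $1/\sqrt{Q}$ is allowed, in the form $\sqrt{1/Q}$.

\begin{corollary}\label{cor:parfam}
Fix $d$ and $\kappa$. Let $f_\theta$ be a non-redundant ParFam formula of degree at most $d$ and scale $S_0$, with $n$ variables and $k$ hidden units, of which at most $\kappa$ occur in the output denominator. With probability at least $0.9$, a formula identically equal to $f_\theta$ can be output to accuracy $\eps$. The time, the number of samples and the number of digits per sample are polynomial in $n$, $k$, $S_0$ and $\log(1/\eps)$.
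\end{corollary}

The algorithm is not told which base functions occur. It does choose its sample points. In fixed dimension, the usual random design can be used instead.

\begin{corollary}\label{cor:random}
Fix $n$, and identify $\Omega$ affinely with $[-1,1]^n$. Let $E\subset\C$ be the filled ellipse with foci $\pm1$ whose semi-axes sum to $1+1/S$. Suppose that the unknown function is holomorphic and bounded by $2^S$ on $E^n$. Then Theorems~\ref{thm:sum} and~\ref{thm:quotient} hold, with probability at least $0.8$, for $\poly(S,\log(1/\eps))$ independent uniformly distributed sample points.
\end{corollary}

Finally, neither the high accuracy nor the restriction on nesting can simply be dropped.

\begin{proposition}\label{prop:lower}
Let $k\ge2$.
\begin{itemize}
\item[(a)] There are two sum formulas of size $O(k)$ with no common exponent that differ by at most $2^{-k(2k-1)}$ on $[0,1]$. Hence every algorithm for Theorem~\ref{thm:sum} needs at least a constant times $S^2$ correct bits per sample.
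\item[(b)] There are two different functions, built from $1,x,+,-$ and at most $k$ nested cosines, that differ by at most $2^{1-2^k}$ on $[0,1]$.
\end{itemize}
\end{proposition}

These three statements are proved in Appendix~\ref{app:consequences}.

\section{Benchmark}\label{sec:benchmark}

We report no experiments, but our hypotheses can be checked on the benchmark formulas tabulated in \cite{parfam}. In each case we take a box that avoids the poles and the zeros of the radicands.

\paragraph{Strogatz problems}
Thirteen of the 14 equations are sum formulas. The remaining one, $\cos(x)\cot(y)$, is a reduced quotient formula with $B=1-e^{2\ii y}$.

\paragraph{Feynman problems}
Of the 15 randomly chosen equations listed there, 12 are sum formulas as written. The other three contain $\pi$ inside a base function, and are covered only after one variable is rescaled by $\pi$ or $2\pi$. Two of them then become sum formulas. The third, $\hbar\omega/(e^{\hbar\omega/(k_BT)}-1)$, becomes a reduced quotient formula with $m=1$. The full Feynman set also contains logarithms, inverse trigonometric functions and nested functions, which we do not cover.

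\section{Discussion and Conclusion}

The single hidden layer of ParFam was chosen to make optimization easier in practice. Our results give this choice a complexity-theoretic basis. With accurate data and a bounded denominator, neither the dimension, nor the width, nor the nonlinear coefficients force an exponential search.

\paragraph{Limitations}
We do not treat all ParFam formulas. The formula must be non-redundant, and the exponent of the running time grows with $d$ and $\kappa$. The nonlinear parameters must be rational, and the data must come from a formula in the class. In growing dimension the sample points must be chosen. We have not optimized the polynomial bounds, and they are large. By Proposition~\ref{prop:lower}, worst-case guarantees of this kind apply to computed data, not to noisy measurements.

\paragraph{Future Work}
The main question left here is whether $\kappa$ can be unbounded. This includes a version of supersparse rational interpolation \cite{kn} in which only values near one point are given. Logarithms, two hidden layers, and random samples in growing dimension are further natural cases.

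\appendix

\section{Recovery in one variable}

\subsection{Conventions and standard facts}

The symbol $\poly$ denotes a polynomial in $S$ that may change from one occurrence to the next. In Appendix~\ref{app:quotient} it may depend on $m$ and $d$. It never depends on the formula or on $\eps$, so all such bounds can be built into the algorithms. We use the following terms.
\begin{itemize}
\item A count or a degree is \emph{small} if it is at most $\poly$.
\item A number, matrix, polynomial or rational function over $\K$ is \emph{short} if its degrees and its encoding length are small.
\item $X\lesssim Y$ means $X\le2^{\poly}Y$. A number $z\in\C$ is \emph{bounded} if $|z|\lesssim1$, and \emph{moderate} if both $z$ and $1/z$ are bounded.
\item A number is \emph{available} if, for every $P$, it can be computed up to $2^{-P}$ from a small number of samples. The time and the number of digits per sample must be polynomial in $S$ and $P$.
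\end{itemize}
For a holomorphic germ $F$ at $t=0$, let $\|F\|_N$ be the Euclidean norm of its first $N$ Taylor coefficients. If $N$ is small and $\|G\|_N$ is bounded, then $\|GF\|_N\lesssim\|F\|_N$. We use four standard facts.

\begin{itemize}
\item[(F1)] Linear algebra over $\K$ and Hermite normal forms can be computed in polynomial time \cite{schrijver}, as can factorizations in $\K[t]$ and $\K[t,z]$ \cite{lenstra}. The nonzero singular values of a short matrix $M$ are moderate. Indeed, they are bounded, and the product of their squares is, up to sign, a nonzero coefficient of the characteristic polynomial of $M^*M$.
\item[(F2)] A number that is short and available can be computed exactly, by continued fractions \cite{schrijver}.
\item[(F3)] Let $F$ be holomorphic and bounded on a disc of moderate radius about $0$, and let $N$ be small. If $F$ can be sampled at the rational points of this disc, then its first $N$ Taylor coefficients are available. Indeed, interpolate at $0,\eta,\dots,(N-1)\eta$. The Taylor remainder at these points is $\lesssim\eta^N$, so the error in each coefficient is $\lesssim\eta+\delta\eta^{-N}$.
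\item[(F4)] In a fixed number of real variables, cylindrical decomposition takes polynomial time \cite[Ch.~11]{bpr}. For a set defined by sign conditions on rational polynomials, it gives a list of points that meets every connected component. The points can be approximated to $P$ bits in time polynomial in the input and $P$. The length of the list is polynomial in the number and the degrees of the polynomials alone. Moreover, a short real polynomial that is positive on the unit sphere has a moderate minimum there, because quantifier elimination exhibits this minimum as a root of a nonzero short polynomial.
\end{itemize}

\subsection{Quantitative linear independence}

A \emph{univariate term} is a germ $h=p\sqrt u\,e^r$ at $0$, where $p,r\in\K(t)$, the polynomial $u\in\K[t]$ is squarefree, $p(0)=u(0)=h(0)=1$ and $r(0)=0$. Its type is $(u,r)$. It is short if $p,u,r$ are short. In that case, $h^{(k)}/h$ is a short rational function for every small $k$.

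Terms of different types have a non-rational ratio. They are therefore linearly independent over $\C(t)$. To see this, take a shortest relation, divide it by its first summand and differentiate, which gives a shorter one.

\begin{lemma}\label{lem:indep}
Let $s,\nu,D$ be small. Let $h_1,\dots,h_s$ be short univariate terms of distinct types, and let $g_1,\dots,g_\nu\in\K(t)$ be short and regular at $0$. Let $V$ be the $\C$-span of the germs $t^j$ and $t^j\int_0^tg_l$ with $0\le j\le D$. There is a small $N_0$, depending only on $s,\nu,D$ and the degrees, with the following property. For every small $N\ge N_0$, the function $\|\cdot\|_N$ is a norm on $V$, and
\[
\Big\|\sum_{i=1}^sF_ih_i\Big\|_N\gtrsim\max_i\|F_i\|_N\qquad\text{for all }F_1,\dots,F_s\in V.
\]
\end{lemma}

\begin{proof}
Each $F_i\in V$ has the form $R_i+\sum_\alpha R_{i\alpha}\log(1-t/\alpha)$, where $R_i$ is rational and the $R_{i\alpha}$ are polynomials of degree at most $D$. Suppose that $\sum F_ih_i=0$. Continuing twice around $\alpha$ fixes every $h_i$ and adds $4\pi\ii R_{i\alpha}$ to $F_i$. Hence $\sum_iR_{i\alpha}h_i=0$. So all $R_{i\alpha}$ vanish, and then all $R_i$ vanish. The sum $U=\bigoplus_iVh_i$ is thus direct.

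Let $e=\dim U$, and let $W\ne0$ be the Wronskian of a basis of $U$ that is adapted to this sum. Continuation along a loop multiplies $h_i$ by a sign. It changes each $F\in V$ by a polynomial of degree at most $D$, so it acts unipotently on $V$. It follows that
\[
W_0=W\Big/\prod_ih_i^{\dim V}
\]
is single-valued. Now $W_0$ is a determinant with entries $(Fh_i)^{(k)}/h_i$, where $k<e$. These entries are combinations of $1$ and logarithms, with rational coefficients of small degree. So $W_0$ is holomorphic outside a small number of points, and it grows at most like a small power at these points and at infinity. Therefore $W_0$ is a rational function of small degree, and $\operatorname{ord}_0W$ is small.

If a nonzero element of $U$ vanishes to order $o$ at $0$, we can include it in a basis and obtain $\operatorname{ord}_0W\ge o-e+1$. Hence $o<N_0$ for a small $N_0$, and this bound uses only counts and degrees. So $\|\cdot\|_N$ is a norm on $U$, and also on $V$, since $Vh_1\subseteq U$ and $h_1(0)=1$.

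Finally, express the $F_i$ in the given spanning set of $V$. The first $N$ Taylor coefficients of $\sum F_ih_i$, and those of the tuple $(F_i)_i$, are obtained from the coefficient vector by two short matrices. We have shown that these matrices have the same kernel. The inequality follows from (F1).
\end{proof}

\subsection{Recovery of a univariate sum}

Let $\mathcal L_D$ be the space of operators $L=\sum_{j,k\le D}\ell_{jk}t^j\partial^k$ with $\ell_{jk}\in\C$. We write $|L|$ for the Euclidean norm of the coefficients.

\begin{lemma}\label{lem:uni}
Let $F=\sum_{i=1}^sc_ih_i$, where $s$ is small, the $c_i$ are moderate, and the $h_i$ are short univariate terms of distinct types.
\begin{itemize}
\item[(a)] There is a small $D$, depending only on bounds for $s$ and the degrees, such that a nonzero operator in $\mathcal L_D$ annihilates $F$.
\item[(b)] If the Taylor coefficients of $F$ of small order are available, then the $h_i$ can be computed exactly in polynomial time, and the $c_i$ are available.
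\end{itemize}
\end{lemma}

\begin{proof}
The operator $y\mapsto\operatorname{Wr}(h_1,\dots,h_s,y)/\prod h_i$ has order $s$, has rational coefficients of small degree, and annihilates every $h_i$. Clearing denominators proves (a).

\emph{Finding the equation.} Let $q$ be a common denominator of the functions $w_i=h_i'/h_i$, with $q(0)=1$. For $L\in\mathcal L_D$ we have
\[
q^DL(F)=\sum_ic_iP_i(L)\,h_i,\qquad P_i(L)=q^DL(h_i)/h_i.
\]
Each $P_i(L)$ is a polynomial of small degree, and the linear map $L\mapsto(P_i(L))_i$ has a short matrix. Let $\mathcal K$ be its kernel. By Lemma~\ref{lem:indep} and (F1), there is a small $N$ with
\[
\|L(F)\|_N\gtrsim\operatorname{dist}(L,\mathcal K).
\]
Let $T$ be the matrix that maps $L$ to the first $N$ Taylor coefficients of $L(F)$. It is available, its kernel is $\mathcal K$, and its nonzero singular values are moderate. The orthogonal projector onto $\mathcal K$ therefore differs from $\tau(\tau I+T^*T)^{-1}$ by $\lesssim\tau$ for every $\tau>0$. So the projector is available. It is also short, and (F2) gives it exactly.

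By linear algebra we find a nonzero $L\in\mathcal K$ over $\K$ of least order. This order is $s$, and the solution space of $L$ is $H=\operatorname{span}(h_1,\dots,h_s)$. Let $\ell\in\K[t]$ be the leading coefficient of $L$.

\emph{Splitting the equation.} Let $\Pi_i$ be the operator of order less than $s$ with $\Pi_ih_i=h_i$ and $\Pi_ih_j=0$ for $j\ne i$. By Cramer's rule, its coefficients lie in $\K(t)$ and have degree at most some small $D'$. They have no poles where $\ell\ne0$, because there the $h_j$ continue holomorphically and have a nonzero Wronskian. So they have the form $z/\ell^{D'}$ with $z\in\K[t]$ and $\deg z\le D'(D+1)$.

Let $\mathcal E$ be the $\K$-space of all operators $\Pi$ of this shape for which $L\Pi$ is a left multiple of $L$. It is defined by a short linear system, since for $k<2s$ the remainder of $\partial^k$ modulo $L$ has denominator $\ell^k$ and short numerators. Every $\Pi\in\mathcal E$ maps $h_i$ into $H\cap\K(t)h_i=\K h_i$. An operator of order less than $s$ is determined by its action on $H$. Hence $\mathcal E=\bigoplus_i\K\Pi_i$.

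Compute a basis $E_1,\dots,E_s$ of $\mathcal E$. Identify $H$ with $\C^s$ through initial values at a small integer $t_0$ with $\ell(t_0)\ne0$. Then $E_j$ acts by a short matrix, whose rows are the remainders of $\partial^kE_j$ modulo $L$, evaluated at $t_0$. For some $\nu\in\{1,\dots,s^3\}$, the matrix of $\sum_j\nu^jE_j$ has $s$ distinct eigenvalues, because each pair of eigenvalues coincides for at most $s$ values of $\nu$. The eigenvalues lie in $\K$ and are found by factoring. The spectral projectors are the matrices of the $\Pi_i$, and so we obtain the $\Pi_i$. Then $w_i$ is the unique rational function for which $\partial\Pi_i-w_i\Pi_i$ is a left multiple of $L$.

\emph{Reading off the terms.} For $h=p\sqrt ue^r$ we have $h'/h=r'+p'/p+u'/(2u)$. Hermite reduction gives $r$. Factoring the denominator of the rest writes it as $\sum_\pi e_\pi\pi'/\pi$, with irreducible $\pi$, $\pi(0)=1$ and $e_\pi\in\frac12\Z$. Then $p=\prod\pi^{\lfloor e_\pi\rfloor}$, and $u$ is the product of the $\pi$ with $e_\pi\notin\Z$. Finally, the matrix of the first $N$ Taylor coefficients of the $h_i$ is short, and it is injective by Lemma~\ref{lem:indep}. Applying its pseudoinverse to the Taylor coefficients of $F$ gives the $c_i$.
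\end{proof}

\section{Proof of Theorem~\ref{thm:sum}}\label{app:sum}

\subsection{Random lines}

We call a condition on the line $t\mapsto a+tv$ \emph{generic} if it follows from the nonvanishing of a nonzero polynomial in $(a,v)$ of degree at most $2^{\poly}$. A conjunction of $2^{\poly}$ generic conditions is generic. Genericity is also preserved by invertible affine substitutions of $(a,v)$.

For a \emph{random line}, we draw $a$ uniformly from a grid with $2^K$ points per coordinate in the middle half of $\Omega$, and $v$ uniformly from $\{1,\dots,2^K\}^n$. By the Schwartz--Zippel lemma \cite{schwartz}, for a suitable small $K$ it satisfies a given generic condition with probability at least $0.99$.

For polynomials and rational functions of small degree, the following conditions are generic.
\begin{itemize}
\item A nonzero polynomial vanishes neither at $a$ nor at $a+v$.
\item A nonconstant rational function is nonconstant on the line. For this, use its directional derivative at $a$.
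\item Coprime polynomials remain coprime on the line, and squarefree ones remain squarefree. Indeed, $a\mapsto a+tv$ defines an automorphism of $\C[a,v,t]$. So the leading coefficients, resultants and discriminants with respect to $t$ are nonzero polynomials in $(a,v)$.
\end{itemize}

Call a line \emph{good} for $A$ if three conditions hold. The germs $\bar h_i(a+tv)$ are univariate terms of distinct types. The numerator and denominator of each $p_i$ and $r_i$ remain coprime on the line. The \emph{labels} $\nabla\bar h_i(a)\cdot v$ are distinct. The first two conditions are generic by the list above. The third is generic because the $\nabla h_i/h_i$ are vectors of rational functions of small degree, and they are distinct since no ratio $h_i/h_j$ is constant.

\subsection{Assembling the lines}

On a short good line, the amplitudes $\bar c_i$ are moderate, and $A(a+tv)$ is holomorphic and bounded on a disc of moderate radius. By (F3) and Lemma~\ref{lem:uni}, we obtain the unordered set of terms $\bar h_i(a+tv)$ exactly, and their amplitudes to any accuracy. The label of a term is its derivative at $t=0$.

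Draw a random line $(a,v)$. Let $\mathbf e_1,\dots,\mathbf e_n$ be the unit vectors and $\pi_1,\dots,\pi_n$ the first $n$ primes. We use the lines through $a$ with the directions
\[
v,\qquad v+\eta\mathbf e_l\quad(1\le l\le n),\qquad z_\nu-a\quad(0\le\nu<4S),
\]
where $z_\nu=(v_1\pi_1^\nu,\dots,v_n\pi_n^\nu)$ and $\eta>0$ is a short number fixed in advance. All these lines are good with probability at least $0.99$.

The labels for the direction $v$ are distinct short numbers, and the gradients $\nabla\bar h_i(a)$ are bounded. Both bounds are independent of $\eta$. We can thus choose $\eta$ so that each label for $v+\eta\mathbf e_l$ is closest to the label of the same term for $v$. Labels are linear in the direction, so difference quotients give every $\nabla\bar h_i(a)$ exactly. We can then compute the label of term $i$ on every line, and hence number the terms consistently.

Write $\bar p_i$ and $\bar r_i$ in lowest terms, with denominators equal to $1$ at $a$. Together with $\bar u_i$, this gives five polynomials, each with at most $2S$ monomials. Since coprimality is preserved, their restrictions to a good line are found by writing the restricted functions in lowest terms, with denominators equal to $1$ at $t=0$. Setting $t=1$ gives their exact values at all $z_\nu$.

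The algorithm of Ben-Or and Tiwari \cite{bt} recovers a polynomial with at most $2S$ monomials from its values at $(\pi_1^\nu,\dots,\pi_n^\nu)$, $0\le\nu<4S$. It takes time polynomial in $S$, $n$, the degree and the bit length. We apply it after scaling the variables by $v$. This gives all $\bar p_i,\bar u_i,\bar r_i$. The sample points depend only on $S$, $\Omega$, $\eps$ and the random choices. \qed

\section{Proof of Theorem~\ref{thm:quotient}}\label{app:quotient}

We generate candidates for each $m'\le m$ and pool them before the final test. So we may assume that $m'=m$ is known. Let $D$ be the bound of Lemma~\ref{lem:uni}(a) for restrictions of $A$ to lines.

\subsection{Admissible lines}

Independent exponents can become rationally dependent on a line. For example, $x_1$ and $x_2$ do so, up to constants, on every rational line. We therefore restrict only the coefficients, and keep the exponents as formal symbols. Given a line, let
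\[
\mathcal R=\C(t)[\Lambda],\qquad \partial y^\lambda=\lambda'\,y^\lambda,\qquad \lambda'=\tfrac{d}{dt}\lambda(a+tv),
\]
where $y^\lambda$ denotes the monomial of $\lambda\in\Lambda$. This is a unique factorization domain with a derivation. We regard $B$ and the $A_u$ as elements of $\mathcal R$. The map $y^\lambda\mapsto e^{\lambda(a+tv)}$ commutes with $\partial$, but it need not be injective.

Let $\mathcal N\subset\Lambda\otimes\R$ be the Newton polytope of $B$, that is, the convex hull of $0,\rho_1,\dots,\rho_m$. Put
\[
\Gamma=\Big\{r_i+\sum_jk_j\rho_j:\ 1\le i\le s,\ k_j\in\Z_{\ge0},\ \sum_jk_j\le D+1\Big\}.
\]
Since $m$ is fixed, $\Gamma$ has small cardinality. We call a line \emph{admissible} if the following hold.
\begin{itemize}
\item[(L1)] It is good for $A$. All $b_j,\rho_j$ are defined at $a$ and at $a+v$, and $b_j(a)\ne0$. The pairs $(u,\lambda)$, with $u$ a radicand of $A$ and $\lambda\in\Gamma$, give distinct types on the line.
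\item[(L2)] Every nonzero $\lambda\in\Lambda\cap(\mathcal N-\mathcal N)$ has $\lambda'\ne0$.
\item[(L3)] $B$ and the $A_u$ have no common non-unit factor in $\mathcal R$.
\end{itemize}

\begin{lemma}\label{lem:adm}
Admissibility is a generic condition.
\end{lemma}

\begin{proof}
For (L1), this follows from (R1). For the other two conditions, we first show that $\Lambda$ has a basis in which all $r_i$ and $\rho_j$ have short coordinates. Their $\C$-span has dimension at most $S+m$ and consists of rational functions of small degree. Choosing points one at a time, we find $S+m$ points with small integer coordinates such that evaluation at them is injective on this span. This embeds $\Lambda$ in $\Q^{2(S+m)}$ with short generators, and the Hermite normal form gives the basis.

Consequently, (L2) concerns at most $2^{\poly}$ rational functions of small degree. They are nonconstant by (R1), so (L2) is generic.

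For (L3), use this basis to write $B$ and the $A_u$, up to units, as polynomials in $\K[x,y_1,y_2,\dots]$ of degree at most $2^{\poly}$, such that no $y_l$ divides $B$. By (R2), each irreducible factor of $B$ over $\K(x)$ divides $\sum_un_uA_u$ only for $(n_u)$ in a proper linear subspace. So some integer combination $A^\circ$ is coprime to $B$ over $\K(x)$. For each $y_l$ that occurs in $B$, the resultant $\operatorname{Res}_{y_l}(A^\circ,B)$ is then nonzero. It has degree at most $2^{\poly}$, is free of $y_l$, and lies in the ideal $(A^\circ,B)$. Generically, $B$ and all these resultants remain nonzero at $x=a$, and hence on the line. A common factor on the line is then free of every $y_l$, so it is a unit.
\end{proof}

The next lemma says that a differential operator cannot remove the poles left by a wrong denominator.

\begin{lemma}\label{lem:pole}
On an admissible line, let $E=\sum_{j=1}^me_j\,y^{\rho_j}\ne0$ with $e_j\in\C(t)$. For each radicand $u$, let $L_u\in\C(t)[\partial]$ be nonzero. Then $L_u(EA_u/B)\notin\mathcal R$ for some $u$.
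\end{lemma}

\begin{proof}
Newton polytopes add under multiplication. If $E=CB$, then $\mathcal N+\operatorname{Newt}(C)\subseteq\mathcal N$, which forces $C\in\C(t)$. Comparing the coefficients of $y^0$ then gives $C=0$, a contradiction. So $B\nmid E$, and some irreducible $G$ divides $B$ to a higher power than it divides $E$. By (L3), there is a $u$ with $G\nmid A_u$. Thus $EA_u/B$ has a pole at $G$.

We claim that $G\nmid\partial G$. Otherwise the same polytope argument gives $\partial G=CG$ with $C\in\C(t)$. Since $G$ is not a unit, it has two different monomials $g_1y^{\lambda_1}$ and $g_2y^{\lambda_2}$, and we obtain
\[
(\lambda_1-\lambda_2)'=\frac{(g_2/g_1)'}{g_2/g_1}.
\]
The left side has no nonzero residues, so $g_2/g_1$ is constant and both sides vanish. But $\lambda_1-\lambda_2\in\mathcal N-\mathcal N$, because $G\mid B$. This contradicts (L2).

Each differentiation therefore raises the order of a pole at $G$ by exactly one. The nonzero coefficients of $L_u$ are units of $\mathcal R$. So the pole of the highest derivative in $L_u(EA_u/B)$ cannot cancel.
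\end{proof}

\subsection{Rigidity of the denominator}

Fix a short admissible line, and write $f,A,B$ also for the restrictions to it. Since $|B(a)|\ge2^{-S}$, the function $f$ is holomorphic and bounded on a disc of moderate radius. Its Taylor coefficients of small order are thus bounded, and they are available by (F3).

On the line we have
\[
b_je^{\rho_j}=\beta_j\exp\int_0^t\frac{\phi_j}{\psi_j},
\]
where $\beta_j$ is moderate, and $\phi_j,\psi_j\in\K[t]$ are short, coprime and of degree at most $4d$, with $\psi_j(0)=1$. Let $d_j=\deg\psi_j$ and $\zeta^*=(\beta_j,\phi_j,\psi_j)_j$.

Let $\Theta$ be the complex affine space of all tuples $\zeta=(\tilde\beta_j,\tilde\phi_j,\tilde\psi_j)_j$ with $\deg\tilde\phi_j\le4d$, $\deg\tilde\psi_j\le d_j$ and $\tilde\psi_j(0)=1$. Its dimension is at most the constant $m(8d+2)$. Put
\[
B_\zeta=1+\sum_j\tilde\beta_j\exp\int_0^t\frac{\tilde\phi_j}{\tilde\psi_j},\qquad
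\sigma(\zeta)=\min_{L\in\mathcal L_D,\ |L|=1}\|L(B_\zeta f)\|_N .
\]
The Taylor coefficients of $B_\zeta$ of small order are short polynomials in $\zeta$.

\begin{lemma}\label{lem:rigid}
There are a small $N$, independent of the bit length of the line, and moderate rational numbers $\mu,\eta_0>0$ such that $\sigma(\zeta^*)=0$ and
\[
\sigma(\zeta)\ge\mu\,|\zeta-\zeta^*|\qquad\text{whenever }|\zeta-\zeta^*|\le\eta_0.
\]
\end{lemma}

\begin{proof}
Since $B_{\zeta^*}f=A$, Lemma~\ref{lem:uni}(a) gives $\sigma(\zeta^*)=0$.

\emph{Step 1: linearization.} Write $\zeta=(\beta_j(1+\xi_j),\,\phi_j+\dot\phi_j,\,\psi_j+\dot\psi_j)_j$ and $\xi=(\xi_j,\dot\phi_j,\dot\psi_j)_j$. Then $|\xi|$ and $|\zeta-\zeta^*|$ agree up to a moderate factor. The part of $B_\zeta-B$ that is linear in $\xi$ is
\[
\dot B=\sum_jI_j\,b_je^{\rho_j},\qquad I_j=\xi_j+\int_0^t\frac{\dot\phi_j\psi_j-\phi_j\dot\psi_j}{\psi_j^2}.
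\]
If $I_j=0$, then $\xi_j=0$, and $\psi_j\mid\dot\psi_j$ by coprimality. As $\deg\dot\psi_j\le\deg\psi_j$ and $\dot\psi_j(0)=0$, this gives $\dot\psi_j=0$ and then $\dot\phi_j=0$. So for $\xi\ne0$, some $I_j$ is nonzero.

\emph{Step 2: a formal expansion.} For $L\in\mathcal L_D$, put $L_u=u^{-1/2}Lu^{1/2}\in\C(t)[\partial]$. We now read $\dot B$ as $\sum_jI_jb_jy^{\rho_j}$, allowing meromorphic germs as coefficients. For $L,\tilde L\in\mathcal L_D$, the quotient rule gives
\begin{equation}\label{eq:Z}
qB^{D+1}\Big(L_u\big(\dot BA_u/B\big)+\tilde L_u(A_u)\Big)=\sum_{\lambda\in\Gamma}Z_{u\lambda}(t)\,y^\lambda .
\end{equation}
Here $q$ is a fixed short polynomial with $q(0)=1$ that clears all denominators in $t$. The $Z_{u\lambda}$ lie in a space $V$ as in Lemma~\ref{lem:indep}, built from the primitives of $t^k/\psi_j^2$, $k\le8d$. We take $N$ from that lemma, for this $V$ and the types in (L1). It depends only on counts and degrees.

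No transcendental constants occur in \eqref{eq:Z}. The vector of the first $N$ Taylor coefficients of all $Z_{u\lambda}$ is therefore
\[
M(\xi)L+M_0\tilde L,
\]
where $M_0$ is a short matrix and $M(\xi)$ is linear in $\xi$ with short coefficient matrices.

We claim that this vector is nonzero if $\xi\ne0$ and $L\ne0$. Otherwise all $Z_{u\lambda}$ vanish, since $\|\cdot\|_N$ is a norm on $V$. Write $I_j=e_j+\sum_\alpha e_{j\alpha}\log(1-t/\alpha)$ with $e_j\in\C(t)$ and $e_{j\alpha}\in\C$. There are two cases.
\begin{itemize}
\item If some $e_{j\alpha}\ne0$, take the coefficient of $\log(1-t/\alpha)$ in \eqref{eq:Z}. This gives $L_u(EA_u/B)=0$ for all $u$, with $E=\sum_je_{j\alpha}b_jy^{\rho_j}\ne0$.
\item Otherwise $E=\dot B$ is a nonzero element of $\mathcal R$, and $L_u(EA_u/B)=-\tilde L_u(A_u)\in\mathcal R$ for all $u$.
\end{itemize}
Both cases contradict Lemma~\ref{lem:pole}, which proves the claim.

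\emph{Step 3: a uniform bound.} Let $M_1(\xi)$ be $M(\xi)$ followed by the orthogonal projection onto the complement of the range of $M_0$. This projection is short. By Step 2, $M_1(\xi)$ is injective for $\xi\ne0$. So $\det(M_1(\xi)^*M_1(\xi))$ is a short real polynomial in a fixed number of real variables that is positive on the unit sphere. By (F4), its minimum there is moderate. All singular values of $M_1(\xi)$ are bounded on the sphere, so the smallest one is moderate as well. Hence
\begin{equation}\label{eq:bilinear}
|M(\xi)L+M_0\tilde L|\gtrsim|\xi|\,|L|.
\end{equation}

\emph{Step 4: back to functions.} Take $\tilde L=L$ in \eqref{eq:Z}, substitute $y^\lambda=e^{\lambda(a+tv)}$, multiply by $c_u\sqrt u$ and sum over $u$. This gives
\[
qB^{D+1}L\big((B+\dot B)f\big)=\sum_{u}\sum_{\lambda\in\Gamma}Z_{u\lambda}\;c_u\sqrt u\,e^\lambda .
\]
The types on the right are distinct by (L1), and the numbers $c_u\sqrt{u(a)}e^{\lambda(a)}$ are moderate. The Taylor coefficients of $qB^{D+1}$ of small order are bounded. Lemma~\ref{lem:indep} and \eqref{eq:bilinear} thus give
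\[
\|L((B+\dot B)f)\|_N\gtrsim|\xi|\,|L|.
\]
For $|\xi|\le1$ we also have $\|B_\zeta-B-\dot B\|_{N+D}\lesssim|\xi|^2$. Together,
\[
\sigma(\zeta)\ge2^{-\poly}|\xi|-2^{\poly}|\xi|^2,
\]
which proves the lemma.
\end{proof}

\begin{lemma}\label{lem:list}
For a short admissible line and any $P$, one can compute a list of at most $J$ entries, in time polynomial in $S$ and $P$, with the following property. One entry consists of the exact restrictions of all $\bar b_j,\bar\rho_j$, together with the amplitudes $\beta_j$ up to $2^{-P}$. The bound $J$ is small, and it is independent of $P$ and of the bit length of the line.
\end{lemma}

\begin{proof}
We try all $(4d+1)^m$ values of $(d_j)_j$. Consider the correct one. Choose a rational $\eta\le\min(\eta_0,2^{-P-1})$ such that an error of $2\eta$ determines the short coefficients of $\phi_j,\psi_j$ by (F2).

Replace the first $N+D$ Taylor coefficients of $f$ by approximations in $\K$. Let $\hat T(\zeta)$ be the resulting matrix that maps $L$ to the first $N$ Taylor coefficients of $L(B_\zeta f)$, and put $\hat\sigma(\zeta)=\min_{|L|=1}|\hat T(\zeta)L|$. Since $\zeta^*$ is bounded, polynomially many digits ensure that $|\hat\sigma-\sigma|<\mu\eta/3$ on the closed ball of radius $\eta$ about $\zeta^*$. By Lemma~\ref{lem:rigid}, the set
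\[
X=\{\zeta\in\Theta:\ \hat\sigma(\zeta)\le\mu\eta/2\}
\]
contains $\zeta^*$ and misses the boundary of this ball. So the connected component of $\zeta^*$ lies inside the ball.

By Sylvester's criterion, $\zeta\in X$ exactly when some leading principal minor of $\hat T(\zeta)^*\hat T(\zeta)-(\mu\eta/2)^2I$ is nonpositive. These minors are rational polynomials in a fixed number of real variables. They can be computed in polynomial time, and their number and degrees are polynomial in $N$ and $D$. By (F4), we obtain a list of points of the required length, one of which is within $2\eta$ of $\zeta^*$.

For each point we round the polynomial coefficients by (F2), and convert $\phi_j/\psi_j$ into $\bar b_j,\bar\rho_j$ as in Lemma~\ref{lem:uni}. We discard the point if this does not give short rational functions of degree at most $d$ that are defined at $t=1$.
\end{proof}

\subsection{From lines to multivariate candidates}\label{app:glue}

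Choose positive integers $e_1,\dots,e_n$ such that the substitution $x_l=\tau^{e_l}$ sends distinct monomials of degree at most $2d$ to distinct powers of $\tau$. They can be chosen greedily and are small, because each step excludes at most $(2n+1)^{4d}$ values. Put $\Delta=d\max_le_l$ and $J'=2mJ$, and let $T=4J'\Delta+2$.

Draw a random line $(a,v)$, and put $v(\tau)=(v_l\tau^{e_l})_l$. By Lemma~\ref{lem:adm}, with probability at least $0.99$ the lines $(a,v(\tau))$, $\tau=1,\dots,T$, are all admissible, and the lines used in Appendix~\ref{app:sum} are all good. The choice of $T$ is not circular, because $J$ does not depend on the bit length of the lines.

Apply Lemma~\ref{lem:list} to each line, and evaluate all listed rational functions at $t=1$. For each $\tau$, this gives a set $Y_\tau$ of at most $J'$ short numbers. If $R$ is one of the functions $\bar b_j,\bar\rho_j$, then $\tilde R(\tau)=R(a+v(\tau))$ lies in $Y_\tau$ for $\tau=1,\dots,T$. As a function of $\tau$, it has numerator and denominator of degree at most $\Delta$.

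Following \cite{alrs,sudan}, compute a nonzero $\Phi\in\K[\tau,z]$ of degree at most $T/2$ in $\tau$ and $2J'$ in $z$ that vanishes at all $(\tau,z)$ with $z\in Y_\tau$. It exists because there are more than $TJ'$ unknown coefficients. The numerator of $\Phi(\tau,\tilde R(\tau))$ has $T$ zeros and degree at most $T/2+2J'\Delta<T$, so it vanishes identically. Factoring $\Phi$ thus gives at most $2J'$ rational functions of $\tau$, which include every $\tilde R$.

For each such function $\tilde R$, solve the linear system $p(v(\tau))\equiv\tilde R(\tau)\,q(v(\tau))$ for polynomials $p,q$ of degree at most $d$ with $q\ne0$. If a solution exists, then $p/q$ is unique, since no nonzero polynomial of degree at most $2d$ vanishes on the curve $v(\tau)$. The functions $(p/q)(x-a)$ therefore include all $\bar b_j$ and $\bar\rho_j$.

We now choose $2m$ of these functions, and a vector of amplitudes from the list of the first line, in all possible ways. This gives at most $(2J')^{2m}J$ candidate denominators $B'$. One of them is $B$, up to an arbitrarily small error in the amplitudes. For each $B'$, we run the algorithm of Theorem~\ref{thm:sum} on the values of $B'f$, with the same $(a,v)$, and stop it at its time bound. For the correct $B'$, it returns $A$ to the requested accuracy.

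We keep a resulting pair $(A',B')$ only if it satisfies the following conditions, which hold for the correct pair.
\begin{itemize}
\item The numerator has at most $S$ terms, and the radicands lie in $\Q[x]$.
\item All rational functions are normalized at $a$ and short, and all amplitudes are moderate, with bounds that are valid for the correct pair.
\item The types within $A'$ are distinct, and so are those within $B'$.
\end{itemize}
We call the rational functions of a pair its \emph{skeleton}. For given $a$, there are at most $2^{\poly}$ possible skeletons.

\subsection{The final test}

Draw $S+m+1$ new independent random lines, with base points $a_l$. Reject a pair if one of its radicands is not positive at some $a_l$ or not squarefree on some test line. Also reject it if one of its exponents has real part outside $[-2S,2S]$ at some $a_l$. Otherwise compute $\|B'f-A'\|_{N'}$ up to $2^{-P-1}$ on every test line, where $N'$ is small but large enough for the use of Lemma~\ref{lem:indep} below. Accept if all computed values are at most $2^{-P}$.

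On generic test lines, the correct pair is accepted once its amplitudes are accurate enough. It remains to show that every accepted pair is close to an exact identity.

Let $z=(z_k)$ be the amplitudes of the pair, including the amplitude $z_0=1$ of the constant term of $B'$. Normalize all terms at $a$, multiply out, and collect the products by their type $\omega=(u,\lambda)$:
\begin{equation}\label{eq:test}
AB'-A'B=\sum_{\omega=(u,\lambda)}\Big(\sum_kC_{\omega k}R_{\omega k}(x)\,z_k\Big)\sqrt u\,e^\lambda .
\end{equation}
Each pair $(\omega,k)$ arises from at most one term of $A$ or $B$, and we put $R_{\omega k}=0$ if there is none. Otherwise $R_{\omega k}\in\K(x)$ is short, and $C_{\omega k}$ is the moderate constant $c_i\sqrt{u_i(a)}e^{r_i(a)}$, $e^{\rho_j(a)}$ or $1$ of that term. The rational factors $p_i(a)$ and $b_j(a)$ and the signs are included in $R_{\omega k}$.

The constants $C_{\omega k}$ can be scaled away. By (R1), the rule $\chi(\lambda-\lambda(a))=e^{\lambda(a)}$, $\lambda\in\Lambda$, defines a homomorphism to $\C^*$. Since $\C^*$ is divisible, $\chi$ extends to the group generated by all normalized exponents of $A,B,A',B'$. Again by (R1), we may put $\gamma_{\bar u_i}=c_i\sqrt{u_i(a)}$, and we put $\gamma_u=1$ for all other radicands. Assign weights $W$ as follows:
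\begin{itemize}
\item a product type $(u,\lambda)$, or a term of $A'$ of type $(u,\lambda)$, has weight $\gamma_u\chi(\lambda)$;
\item a term of $B'$ with exponent $\lambda$ has weight $\chi(\lambda)$.
\end{itemize}
Then $C_{\omega k}=W_\omega/W_k$ whenever $R_{\omega k}\ne0$. These pairs $(\omega,k)$ are the edges of a graph with a small number of vertices. In each connected component, divide all weights by one of them. The ratios are unchanged. Since the ratio along each edge is moderate, all weights are now moderate. With $\tilde z_k=z_k/W_k$, the bracket in \eqref{eq:test} equals $W_\omega\sum_kR_{\omega k}(x)\tilde z_k$.

We need two properties of the test lines.
\begin{itemize}
\item[(T1)] They are good for $A$, all rational functions involved are defined at their base points, and the types $\omega$ remain distinct on each of them.
\item[(T2)] Every complex vector $w$ with $\sum_kR_{\omega k}(a_l)w_k=0$ for all $\omega$ and $l$ satisfies $\sum_kR_{\omega k}(x)w_k\equiv0$ for all $\omega$.
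\end{itemize}
Property (T1) is generic. For (T2), add the points $a_l$ one at a time. As long as some vector satisfies the equations at the earlier points but not identically, it gives a nonzero rational function of small degree. The next point then lowers the dimension of the solution space, except with probability $\poly\cdot2^{-K}$. The initial dimension is at most $S+m+1$. So for one skeleton, (T1) or (T2) fails with probability at most $\poly\cdot2^{-K}$. We choose the grid parameter $K$ of the test lines so that, with probability at least $0.99$, both hold for \emph{all} possible skeletons. Thus it does not matter that the candidates depend on adversarial errors.

Now let $(A',B')$ be accepted. Multiplying by $B$ gives $\|AB'-A'B\|_{N'}\lesssim2^{-P}$ on every test line. The numbers $\sqrt{u(a_l)}e^{\lambda(a_l)}$ are moderate. After clearing denominators, Lemma~\ref{lem:indep} and (T1) give
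\[
\Big|\sum_kR_{\omega k}(a_l)\,\tilde z_k\Big|\lesssim2^{-P}\qquad\text{for all }\omega\text{ and }l.
\]
The matrix of this system is short. By (F1), $\tilde z$ is at distance $\lesssim2^{-P}$ from its kernel. By (T2), there is therefore a vector $z^*$ with $|z-z^*|\lesssim2^{-P}$ for which every bracket in \eqref{eq:test} vanishes identically.

Take $P=\poly+\lceil\log_2(1/\eps)\rceil$ large enough. Then all entries of $z^*$ are nonzero, and after rescaling to $z_0^*=1$ we have $|z-z^*|\le\eps$. Let $(A^*,B^*)$ be the pair with the same skeleton and the amplitudes $z^*$. It satisfies $AB^*=A^*B$ type by type, and $B^*\not\equiv0$ because its types are distinct. The group ring of the exponents is a domain, so every radicand of $A^*$ occurs in $A$ and is positive on $\Omega$. Hence $A^*/B^*=f$, and we may output any accepted pair.

The parameters are fixed in the following order: first $D,N,J,T$; then the grid for $(a,v)$; then the bounds on skeletons; then the grid for the test lines; then $P$; then the accuracy requested from Theorem~\ref{thm:sum}; then the accuracy requested from Lemma~\ref{lem:list}; and finally $\delta$. Each count and each number of digits is polynomial in $S$, $\log(1/\eps)$ and the earlier ones. No sample point depends on the data. \qed

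\section{Proofs for Section~\ref{sec:consequences}}\label{app:consequences}

\subsection{Proof of Corollary~\ref{cor:parfam}}

Expand all sines and cosines into exponentials, and collect equal exponents. The output denominator becomes $\sum_{j=0}^m\tilde b_je^{\tilde\rho_j}$, with nonzero polynomials $\tilde b_j$ and $m<(2d+1)^\kappa$. By (N1), the output numerator becomes a sum of $(k+1)^{O(d)}$ terms
\[
\tilde p_{I\lambda}(x)\,e^{\lambda}\prod_{l\in I}\sqrt{Q_l},\qquad |I|\le d.
\]
Here $\tilde p_{I\lambda}$ is a polynomial of degree at most $d$, and $\lambda$ is a signed sum of at most $d$ exponents.

Write $\prod_{l\in I}Q_l=p_I^2u_I$, with $u_I\in\Q[x]$ squarefree. The numerators and denominators of these $Q_l$ have no zeros on the connected set $\Omega$. So $u_I>0$ on $\Omega$, we may choose $p_I>0$, and the product of the roots is $p_I\sqrt{u_I}$. By (N1), the $u_I$ for different $I$ are not proportional.

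Divide numerator and denominator by $\tilde b_0e^{\tilde\rho_0}$. All rational functions that occur have degree bounded in terms of $d$. In lowest terms they thus have polynomially many monomials. Their coefficients have polynomial bit length, by the standard height bound for factors of a polynomial. The real parts of the exponents are at most $2dS_0$ in absolute value, and $|\tilde b_0e^{\tilde\rho_0}|\le2^{\poly(n,k,S_0)}$ on $\Omega$.

We have obtained a quotient formula of size $\poly(n,k,S_0)$, whose parameters are bounded in terms of $d$ and $\kappa$. Conditions (N1) and (N2) show that no two terms are alike and that (R1) holds, and (N3) gives (R2). Theorem~\ref{thm:quotient} applies. \qed

\subsection{Proof of Corollary~\ref{cor:random}}

We simulate chosen samples, treating real and imaginary parts separately. The Chebyshev coefficient of $f$ with multi-index $\alpha$ is at most $2^{n+S}(1+1/S)^{-|\alpha|_1}$ in absolute value. So some polynomial $p$, of degree at most $K=\poly(S,\log(1/\delta))$ in each variable, satisfies $\|f-p\|_\infty\le\delta$ on $[-1,1]^n$.

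Divide $[-1,1]^n$ into $(4nK^2)^n$ cubes of side $1/(2nK^2)$. As $n$ is fixed, polynomially many uniform samples meet all cubes with probability at least $0.99$. For every polynomial $g$ of degree at most $K$ in each variable, Markov's inequality gives $\|\partial_lg\|_\infty\le K^2\|g\|_\infty$. Hence $\|g\|_\infty$ is at most twice the maximum of $|g|$ over the samples.

By linear programming, find such a polynomial $\hat p$ that fits all samples up to $2\delta$. The program is feasible, because $p$ is a solution. Then $|\hat p-p|\le4\delta$ at the samples, so $\|\hat p-f\|_\infty\le9\delta$. Rounding the sample points to polynomially many digits can be absorbed in $\delta$, since $f$ has Lipschitz constant at most $2^{\poly(S)}$. We now run the earlier algorithms on the values of $\hat p$. \qed

\subsection{Proof of Proposition~\ref{prop:lower}}

(a) Let $\eta=2^{-k-1}$. Let $A_0$ and $A_1$ be the sums of $\binom{2k-1}{j}e^{j\eta x}$ over the even and the odd $j\in\{0,\dots,2k-1\}$, respectively. Both have size $O(k)$, they share no exponent, and on $[0,1]$
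\[
|A_1-A_0|=(e^{\eta x}-1)^{2k-1}\le(2\eta)^{2k-1}=2^{-k(2k-1)}.
\]
At this error level the same data are valid for both formulas. So no algorithm recovers each of them with probability above $1/2$.

(b) The function $\varphi(z)=1-\cos z$ satisfies $0\le\varphi(z)/2\le(z/2)^2$. Its $k$-fold iterate $\varphi^{\circ k}$ is not identically zero and is at most $2^{1-2^k}$ on $[0,1]$. Take the functions $1$ and $1+\varphi^{\circ k}$. \qed

\end{document}
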